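# How Much Collinearity Can the Oracle Property Survive? The Threshold for Sparse Linear GMM

Claude

*Autonomous unpublished manuscript*

## Abstract

We study selection and estimation in a linear instrumental variables model with $n$ i.i.d. sub-Gaussian observations, $p$ regressors and $q$ moments, where $p\le q\le cn$. The coefficient vector lies in the unit ball and has at most $s\le p^{1-a}$ nonzero entries, for a fixed $a>0$, each of order at least $s^{-1/2}$. The true submodel is well conditioned, but irrelevant regressors may be nearly collinear with relevant ones. Let $G$ be the Jacobian of the moments. We show that the oracle property has a threshold where the smallest eigenvalue of $G'G$ is of order $\sqrt{qs\log p}/n$. Above it, a polynomial-time, sample-split version of the adaptive elastic net finds the true model with probability tending to one, and refitting gives error $n^{-1/2}$. Below it, no method selects uniformly consistently. There the minimax error for a coefficient with $[(G'G)^{-1}]_{11}\le v^2$, $v\ge2$, has exact order $\min\{1,v(qs\log p)^{1/4}/\sqrt n\}$. An elastic net followed by one correction step attains this rate without any eigenvalue condition. Thus, even for fixed $v$, the best attainable error jumps by a factor of order $(qs\log p)^{1/4}$ while the eigenvalue changes by a constant factor.

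**Keywords:** Collinearity; Elastic net; GMM; Many moments; Minimax rate; Oracle property

## 1 Introduction

The generalized method of moments (GMM) of Hansen (1982) is often applied with long lists of candidate regressors. Such lists tend to contain near substitutes: several measures of the same quantity, or neighboring terms of a sieve. The instruments move these variables almost together, so the Jacobian is close to singular even when the true model is strongly identified. This paper asks how much of this collinearity a selection method can tolerate, and what can be achieved beyond that point.

The elastic net of Zou and Hastie (2005) was designed for correlated regressors, and Zou and Zhang (2009) proved the oracle property of its adaptive version. Caner and Zhang (2014) brought the method to GMM with three aims: many parameters, collinearity, and the oracle property. Their theory, however, keeps the eigenvalues of the weighted Gram matrix of the Jacobian between fixed positive constants; see their (6) and (7). It therefore does not reach nearly collinear designs.

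We settle the question, up to constants, for linear moments under the conditions listed in the abstract. Let $b$ be a lower bound on the eigenvalues of $G'G$, and put
$$b_*=\frac{\sqrt{qs\log p}}{n}.$$

(i) If $b\ge Cb_*$, an iterated adaptive elastic net recovers the true model. The largest eigenvalue of $G'G$ may diverge.

(ii) If $b\le cb_*$, no method does so uniformly, and the failure spreads to coefficients that look precisely estimable. A coefficient can have a conventional standard error of order $n^{-1/2}$ in both the true model and the full model, while no estimator has worst-case error of smaller order than $\sqrt{b_*}$.

(iii) A corrected elastic net attains the rate in (ii) for every $b$, without knowing $s$ or $b$.

Part (ii) has no counterpart in least squares. There one can keep all the regressors and attain the full-model standard error, however collinear the design. In GMM the Jacobian has to be estimated, and this option is lost.

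The closest earlier results concern many weak instruments and a fixed number of regressors. Chao and Swanson (2005) obtain consistency when the concentration parameter grows faster than $\sqrt q$, and Mikusheva and Sun (2022) show that this is necessary. Our threshold $nb_*$ multiplies their boundary by $\sqrt{s\log p}$. Since our true model is strongly identified, the loss here comes entirely from not knowing which regressors belong to it.

For sparse models, Gautier and Tsybakov (2018), Fan and Liao (2014), Belloni et al. (2018) and Caner and Kock (2018) give upper bounds under sensitivity, restricted eigenvalue or related identification conditions. Breunig, Mammen and Simoni (2020) allow eigenvalues to decay under further structural conditions. Bennett et al. (2023) obtain root-$n$ inference on functionals under a source condition that is stronger than a finite variance bound. Kong and Valiant (2018) and Lu (2026) study the cost of an unknown design covariance in dense regression. To our knowledge, neither the threshold $b_*$ nor the minimax rate below it has appeared before.

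Section 2 gives the model, the estimators and the assumptions. Section 3 states the results. Section 4 describes the design behind the lower bound, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model

We observe i.i.d. $(y_i,x_i,z_i)\in\mathbb R\times\mathbb R^p\times\mathbb R^q$, $i\le n$, with
$$y_i=x_i'\beta_0+\varepsilon_i,\qquad Ez_i\varepsilon_i=0 .$$
Put $g_i(\beta)=z_i(y_i-x_i'\beta)$, $G=Ez_ix_i'$, $H=G'G$ and $A=\{j:\beta_{0j}\ne0\}$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_j$ for the coordinate vectors, and $\|X\|_{\psi_2}=\inf\{u>0:E\exp(X^2/u^2)\le2\}$. Define
$$\|d\|_+=(\|d\|^2+\|Gd\|^2)^{1/2},\qquad v_j=\sup\{|d_j|:\|Gd\|\le1\}.$$
If $H$ is invertible, then $v_j^2=(H^{-1})_{jj}$. When the variance of $g_i(\beta_0)$ has eigenvalues bounded away from zero and infinity, $v_j/\sqrt n$ is the order of the efficient GMM standard error in the model with all $p$ regressors.

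Fix $K\ge12$ and $a\in(0,1)$. The letters $c,C$, with or without subscripts, denote positive constants that depend only on $K$ and $a$.

### 2.1 The Estimators

Let $J=\lceil2/a\rceil$. Split the sample into $4J+2$ folds of equal size, discarding any remainder. Fold 0 supplies the weight matrix, each of $J$ rounds uses four new folds, and the last fold supplies a correction. Write $\hat G_k$ and $\hat g_k(\beta)$ for the averages of $z_ix_i'$ and $g_i(\beta)$ over fold $k$.

Take $C_0$, and then $C_1$, sufficiently large, and set
$$\tau=\frac{C_0q}{n},\qquad \lambda_0=\sqrt{\frac{\tau\log p}{n}},\qquad \lambda_1=C_1\lambda_0,$$
$$W=\tau(\hat G_0\hat G_0'+\tau I)^{-1}+\tau I,\qquad B=(\hat G_0'\hat G_0+\tau I)^{-1}\hat G_0'. \tag{1}$$

Each round starts from a center $\bar\beta$, which is zero in the first round. Label its folds 1 to 4, and define
$$\hat\Gamma=\tfrac12(\hat G_1'W\hat G_2+\hat G_2'W\hat G_1),$$
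$$Q(\beta)=(\beta-\bar\beta)'\hat\Gamma(\beta-\bar\beta)-2(\beta-\bar\beta)'\hat G_3'W\hat g_4(\bar\beta).$$
Up to an additive constant, $Q$ is conditionally unbiased for the population GMM criterion with weight $W$.

Given weights $w_j\in\{0,1\}$, consider minimizing $Q(\beta)+\lambda_1\sum_jw_j|\beta_j|$ over $\|\beta\|\le2$. This is an elastic net whose ridge parameter is the Lagrange multiplier of the constraint. The problem need not be convex, and we ask only for a *stationary point*: a vector $\hat\beta$ in the ball with
$$\nabla Q(\hat\beta)'(\hat\beta-\beta)+\lambda_1\sum_jw_j(|\hat\beta_j|-|\beta_j|)\le\lambda_1/n\qquad\text{for all }\|\beta\|\le2. \tag{2}$$
Any measurable choice that does not use later folds is allowed.

Proximal gradient descent finds such a point. Each step is a gradient step of length $1/L_Q$, where $L_Q=1+2\|\hat\Gamma\|$, followed by soft thresholding and projection on the ball. A move of length $u$ lowers the objective by at least $L_Qu^2/2$, and leaves the left side of (2) at most $8L_Qu$. The number of steps is therefore polynomial in $n$ and the magnitude of the data.

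We use four estimators.

1. The **elastic net** $\hat\beta_{enet}$ is a stationary point in the first round with all $w_j=1$.

2. The **corrected elastic net** is $\check\beta=\hat\beta_{enet}+B\hat g_{\rm last}(\hat\beta_{enet})$.

3. The **iterated adaptive elastic net** uses $\kappa=1/(2K\sqrt s)$, where $s$ is the sparsity bound in Assumption 3 below. Each round starts with all $w_j=1$ and computes $\lceil\log_2n\rceil+1$ successive stationary points, resetting $w_j=1\{|\hat\beta_j|\le\kappa\}$ after each. The last point is the center of the next round. After round $J$, select $\hat A=\{j:|\hat\beta_j|>\kappa\}$.

4. The **refitted estimator** $\hat\beta_{post}$ keeps only the regressors in $\hat A$ and splits the whole sample anew into $J+2$ folds. Starting from zero, it performs the updates
$$\beta\leftarrow\beta+(\hat G_1'\hat G_2)^{-1}\hat G_1'\hat g_k(\beta),\qquad k=3,\dots,J+2.$$
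It is zero if the inverse does not exist.

The ingredients have precedents. Products of independent folds go back to split-sample IV (Angrist and Krueger 1995). The matrix $W$ flattens large singular values, as do the preconditioners of Jia and Rohe (2015) and Ćevid, Bühlmann and Meinshausen (2020). Loh and Wainwright (2012, 2015) analyze stationary points of penalized indefinite quadratics. Belloni, Rosenbaum and Tsybakov (2017) combine $\ell_1$ and $\ell_2$ control in errors-in-variables regression. The reweighting follows Zhang (2013), and the correction is a debiasing step in the sense of Zhang and Zhang (2014).

**Assumptions.**

1. For all $u$ and $d$, $\|u'z_i\|_{\psi_2}\le K\|u\|$ and $\|x_i'd\|_{\psi_2}\le K\|d\|_+$. Also $\|\varepsilon_i\|_{\psi_2}\le K$, $\max_j\|Ge_j\|\le K$, $\|\beta_0\|\le1$ and $\|G\beta_0\|\le K$.

2. $C\le p\le q\le cn$, with $C$ sufficiently large and $c$ sufficiently small. In particular, $\tau\le1$.

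3. (i) $|A|\le s$, where $4\le s\le p^{1-a}$. (ii) $|\beta_{0j}|\ge1/(K\sqrt s)$ for $j\in A$. (iii) The eigenvalues of $H_{AA}$ lie in $[1/K,K]$.

Assumption 1 allows heteroskedasticity. Its condition on $x_i$ holds if $x_i=G'z_i+\eta_i$ with sub-Gaussian vectors $z_i$ and $\eta_i$. It permits $\|G\|\to\infty$, which happens when a regressor has many near copies. The order $s^{-1/2}$ in Assumption 3(ii) is the largest that $s$ coefficients can share inside the unit ball. Assumption 3(iii) concerns the true model only.

## 3 Asymptotics

All bounds hold for each $(n,p,q,s)$ satisfying the assumptions. The first two theorems need neither exact sparsity nor an eigenvalue condition.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-C/p$, every choice of $\hat\beta_{enet}$ satisfies*
$$(\hat\beta_{enet}-\beta_0)'G'WG(\hat\beta_{enet}-\beta_0)\le\lambda_1(1+\|\beta_0\|_1).$$

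**Remark.** The proof uses both parts of the elastic net. In direction $d$, the part of the sampling error of $\hat\Gamma$ that the criterion cannot absorb is at most $C\lambda_0\|d\|\,\|d\|_1$. The Euclidean constraint caps the first norm, and the $\ell_1$ penalty pays for the second. The weight $W$ lets $\lambda_1$ have order $\sqrt{q\log p}/n$, instead of the usual $\sqrt{\log p/n}$.

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-C/p$, simultaneously for all $j\le p$,*
$$|\check\beta_j-\beta_{0j}|\le C\,\frac{v_j}{\sqrt n}\,(q\log p)^{1/4}(1+\|\beta_0\|_1)^{1/2}.$$
*If $|A|\le s$ with $s\ge1$, the right side is at most $Cv_j\sqrt{b_*}$.*

The next result gives the oracle property above the threshold.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $\mathrm{Eig}_{\min}(H)\ge Cb_*$ for a sufficiently large $C$.*

*(i) (Consistency in selection.) $P(\hat A=A)\ge1-C/p$.*

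*(ii) For every unit vector $\delta$ and every $u>0$,*
$$P\{\sqrt n\,|\delta'(\hat\beta_{post}-\beta_0)|>u\}\le C/u^2+C/p .$$

**Remark.** By (i), any estimator computed on the selected model equals its oracle version with probability tending to one as $p\to\infty$. In particular, efficient GMM on $\hat A$ has the standard normal limit whenever efficient GMM on $A$ does.

For the converse, let $\mathcal P(b,v)$ be the set of distributions that satisfy Assumptions 1 and 3, $\mathrm{Eig}_{\min}(H)\ge b$, and $v_1\le v$. Define the minimax error
$$\mathcal R_n(b,v)=\inf\Big\{u>0:\text{ some estimator }T\text{ has }\sup_{P\in\mathcal P(b,v)}P(|T-\beta_{01}|>u)\le\tfrac14\Big\}.$$

**Theorem 4.** *Let Assumption 2 hold, and let $4\le s\le p^{1-a}$ and $v\ge2$.*

*(i) If $0<b\le cb_*$, then*
$$c\min\{1,v\sqrt{b_*}\}\le\mathcal R_n(b,v)\le C\min\{1,v\sqrt{b_*}\},$$
*and every selection rule $\tilde A$ has $\sup_{P\in\mathcal P(b,v)}P(\tilde A\ne A)\ge0.4$. The lower bounds already hold over Gaussian homoskedastic models.*

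*(ii) If $b\ge Cb_*$, then $\mathcal R_n(b,v)\le C/\sqrt n$.*

**Remarks.**

1. Fix $v$. As $b$ falls from $Cb_*$ to $cb_*$, the error moves from $n^{-1/2}$ to $(qs\log p)^{1/4}n^{-1/2}$. Further collinearity does not change its order. An oracle who knows $A$ has error $n^{-1/2}$ on both sides, because the analysis of refitting in Theorem 3(ii) does not use $b$.

2. As an example, take $p=n^{1/3}$, $q=n^{2/3}$, $s=n^{1/6}$ and $v$ fixed. Up to logarithms, the oracle property survives down to $b=n^{-7/12}$. Below that, the minimax error is $n^{-7/24}$.

3. The lower bound applies to all estimators, regardless of computing time, and to any class of nonlinear models that contains these linear ones. It does not conflict with Caner and Zhang (2014), who hold $b$ fixed.

## 4 A Least Favorable Design

This section constructs the models used for Theorem 4(i). Exactly one of regressors 2 and 3 is relevant, and $\beta_{01}$ depends on which. That fact is tied to the outcome only through a chain of moment conditions, each involving a separate hidden set of relevant regressors. The chain is in the spirit of the hard instances of Nemirovski and Yudin (1983).

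Let $L=\lceil5/a\rceil$ if $s\ge2\lceil5/a\rceil+2$, and $L=1$ otherwise. Put $\gamma=10^{-6}$ and
$$m=\Big\lfloor\frac{s-2}{2L}\Big\rfloor,\quad M=\Big\lfloor\frac p{2000Lm}\Big\rfloor,\quad k=\Big\lfloor\frac q{32L}\Big\rfloor,\quad D=m\log M,\quad t=(\gamma kD)^{1/4}.$$
Then $m\asymp s$, $k\asymp q$ and $M\ge cp^a$. Hence $t^2/n\asymp b_*$, which tends to zero as $p\to\infty$.

**Regressors.** Regressor 1 is the target. Regressors 2 and 3 form one group, and $r_0=(e_2-e_3)/\sqrt2$. There are also $2L$ disjoint layers. Each layer has $m$ groups, and each of these groups consists of $M$ pairs of regressors.

Independently in every group of layer $l$, choose one of its pairs and an ordering $(j,j')$ of that pair, uniformly at random. Let
$$r_l=(2m)^{-1/2}\sum_{\text{groups of layer }l}(e_j-e_{j'}).$$
Write $|r_l|$ for the entrywise absolute value. For $l\ge1$, let $\tilde r_l$ be the unit vector obtained from $|r_l|$ by subtracting its group means and normalizing. Within layer $l$, let $\Pi_l$ project onto the orthogonal complement of $r_l$, $\tilde r_l$ and the group indicators.

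**Coefficients.** Let $\mu=(16L+8)^{-1/2}$. For a sign $S=\pm1$ and a number $\varrho\in(0,1]$, set
$$\beta_0=(\tfrac12-\varrho\mu S)e_1+\mu\sum_{l=0}^L(|r_l|+Sr_l)+\mu\sum_{l=L+1}^{2L}(|r_l|+r_l). \tag{3}$$
Each group has exactly one nonzero coefficient, and the value of that coefficient is nonrandom.

**Strong instruments.** The matrix $G$ has one row $(e_1+\varrho r_0)'$, and one row equal to the indicator of each group. These rows, and their products with $\beta_0$, are nonrandom and do not depend on $S$.

**Weak instruments.** Let $u_l,\tilde u_l$ be uniform on $\{\pm k^{-1/2}\}^k$, and let $Z_l$ be a $k\times2mM$ standard normal matrix acting on layer $l$, all independent. Put $r_{2L+1}=\tilde r_{2L+1}=0$, $S_L=S$, and $S_l=1$ for $l\ne L$. Stack the following blocks into a matrix $F$:
$$
\begin{aligned}
&t\,u_l(S_lr_l-r_{l+1})', && l=0,\dots,2L,\\
&t\,\tilde u_l(\tilde r_l-\tilde r_{l+1})', && l=1,\dots,2L,\\
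&t\,k^{-1/2}Z_l\Pi_l, && l=1,\dots,2L.
\end{aligned}\tag{4}
$$
We call the first two kinds *links* and the third kind *bulk*. There are $k_0=(6L+1)k\le q/4$ rows. The vector $F\beta_0$ vanishes except on the two links with $l=2L$, where it equals $t\mu u_{2L}$ and $t\mu(1-1/M)^{1/2}\tilde u_{2L}$. So in $(F,F\beta_0)$ the sign $S$ appears only in the middle link.

Among the regressors introduced so far, let $V$ be the subspace orthogonal to $e_1$ and all group indicators. Then $F$ vanishes on $V^\perp$. Write $F_V$ for its restriction to $V$ in a fixed orthonormal basis.

If $q\ge2p$, append the rows $F/\sqrt{18n}$ to $G$. If $q<2p$, add $k_0$ irrelevant regressors, and append instead the square block
$$\frac1{\sqrt{18n}}\begin{pmatrix}F_V&tI\\0&F_V'\end{pmatrix}, \tag{5}$$
which acts on $V$ and the added regressors.

Give each remaining regressor a zero coefficient and its own instrument with loading one. This uses at most $s+q/4+p\le q$ rows in the first case, and exactly $p$ rows in the second. Any remaining rows are zero.

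Finally, let $z_i\sim N(0,I_q)$ and
$$(x_i',y_i)=z_i'(G,G\beta_0)+\eta_i',\qquad \eta_i\sim N(0,I_{p+1})\text{ independent of }z_i. \tag{6}$$

## 5 Conclusion

Under Assumptions 1–3, the oracle property in linear GMM survives until the smallest eigenvalue of $G'G$ reaches order $\sqrt{qs\log p}/n$. At that point the best attainable error jumps to a slower rate. Suitably weighted, sample-split elastic nets attain the oracle rate above the threshold and the minimax rate below it.

The results determine orders, not constants. The tuning constants depend on $K$ and have not been calibrated numerically. The upper bounds do not cover nonlinear moments, dependent data or $p>q$.

## Appendix

We use one result on empirical processes. For a bounded set $T$, let $\omega(T)=E\sup_{u\in T}|g'u|$ with $g$ standard normal.

**Lemma A.1.** *Let $(X_i,Y_i)$, $i\le n_0$, be i.i.d., with $\|u'X_i\|_{\psi_2}\le K\|u\|$ and $\|w'Y_i\|_{\psi_2}\le K\|w\|$ for all $u,w$. Let $T_1,T_2$ be subsets of the unit balls, let $y\ge1$, and put $x=\{\omega(T_1)+\omega(T_2)+\sqrt y\}/\sqrt{n_0}$. With probability at least $1-2e^{-y}$,*
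$$\sup_{u\in T_1,\,w\in T_2}\Big|u'\Big(\frac1{n_0}\sum_iX_iY_i'-EX_1Y_1'\Big)w\Big|\le C(x+x^2).$$

This is Theorem 5.5 of Dirksen (2015), applied to $(u'X_i\pm w'Y_i)^2$, together with the majorizing measure theorem (Talagrand 2014).

Write $E_k=\hat G_k-G$. Apply the lemma to $z_i$ and $(I+H)^{-1/2}x_i$, with the full unit balls and $y=q$. For $C_0$ large, each fold satisfies
$$\|E_kd\|\le\tfrac12\sqrt\tau\,\|d\|_+\quad\text{for all }d \tag{7}$$
with probability at least $1-2e^{-q}$. Through the proof of Theorem 3(i), we condition on a fold 0 that satisfies (7). Put $\Gamma=G'WG$.

**Lemma A.2.** *For all $d$:*

*(i) $\tau\|Gd\|^2\le d'\Gamma d\le4\tau\|d\|_+^2$.*

*(ii) $\|G(I-BG)d\|\le4(d'\Gamma d)^{1/2}$, and $\|GB\|\le3$.*

*(iii) If $\mathrm{Eig}_{\min}(H)\ge b>0$, then $\|d\|_+^2\le26\,d'\Gamma d/\min(b,\tau)$.*

*Proof.* Let $W_0=W-\tau I$. Then $0\preceq W_0\preceq I$ and $\|W_0^{1/2}\hat G_0\|\le\sqrt\tau$. By (7), $\|W_0^{1/2}Gd\|\le\frac32\sqrt\tau\|d\|_+$. This gives (i).

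Put $X=(d'\Gamma d)^{1/2}$ and $f=BGd$. The vector $f$ minimizes $\|Gd-\hat G_0f\|^2+\tau\|f\|^2$, and the minimum is $d'G'W_0Gd$. Thus each of $\|Gd-\hat G_0f\|$, $\sqrt\tau\|f\|$ and $\sqrt\tau\|Gd\|$ is at most $X$. By (7),
$$\|G(d-f)\|\le X+\tfrac12\sqrt\tau\,\{\|f\|+\|Gd\|+\|G(d-f)\|\}\le2X+\tfrac12\|G(d-f)\|.$$
So $\|G(d-f)\|\le4X$. Likewise, $\|\hat G_0B\|\le1$ and $\|B\|\le1/(2\sqrt\tau)$ give $\|GB\|\le\frac54+\frac12\|GB\|$. This proves (ii).

For (iii), combine (i) with $\|d\|\le\|f\|+\|d-f\|\le X/\sqrt\tau+4X/\sqrt b$. Q.E.D.

For a round with center $\bar\beta$, define
$$N=\hat\Gamma-\Gamma,\qquad \xi=\hat G_3'W\hat g_4(\bar\beta)-\Gamma(\beta_0-\bar\beta).$$
The matrix $N$ is independent of $\xi$ and the earlier rounds, taken jointly. Also,
$$\tfrac12\nabla Q(\beta)=\hat\Gamma(\beta-\beta_0)-\xi-N(\bar\beta-\beta_0). \tag{8}$$

**Lemma A.3.** *(i) With probability at least $1-C/p$, for all $d$ and $f$,*
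$$|d'Nf|\le C\lambda_0\{\|d\|_1\|f\|_++\|d\|_+\|f\|_1+\|d\|_+\|f\|_+\}, \tag{9}$$
$$|d'Nd|\le\tfrac14d'\Gamma d+C\lambda_0\|d\|\,\|d\|_1. \tag{10}$$
*(ii) Fix $d$, $f$ and a center with $\|\bar\beta-\beta_0\|_+\le2K$. With probability at least $1-Cp^{-2}$,*
$$|d'Nf|\le C\lambda_0\|d\|_+\|f\|_+,\qquad |d'\xi|\le C\lambda_0\|d\|_+ .$$

*Proof.* The matrix $N$ is the symmetric part of the bilinear form
$$(W\hat G_2d)'E_1f+(WGf)'E_2d. \tag{11}$$
Since $\|W\|\le2$, Lemma A.2(i) and (7) show that $\|WGd\|$ and $\|W\hat G_kd\|$ are at most $4\sqrt\tau\|d\|_+$.

For $R\ge1$, let $T_R=\{d:\|d\|_+\le1,\ \|d\|_1\le R\}$. As $\|e_j\|_+\le2K$,
$$\omega\big((I+H)^{1/2}T_R\big)\le C\min\{R\sqrt{\log p},\sqrt p\}.$$
By the Sudakov–Fernique inequality, the same bound holds for $W\hat G_2T_R/(4\sqrt\tau)$ and $WGT_R/(4\sqrt\tau)$. Apply Lemma A.1 with $y=2\log p$ to the two terms of (11), conditioning on fold 2 for the first. This gives
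$$\sup_{d\in T_R,\,f\in T_{R'}}|d'Nf|\le C\sqrt{\tau/n}\,\min\{(R+R')\sqrt{\log p},\sqrt p\}, \tag{12}$$
where $C$ does not depend on $C_0$. A union bound over dyadic $R,R'\le2\sqrt p$, followed by rescaling, proves (9).

If $\|Gd\|\le\|d\|$, then (10) follows from (9). Otherwise (12) gives $|d'Nd|\le2C\tau C_0^{-1/2}\|Gd\|^2$, which is at most $d'\Gamma d/4$ for $C_0$ large.

For (ii), apply Lemma A.1 with singleton sets to (11) and to
$$d'\xi=(W\hat G_3d)'\{\hat g_4(\bar\beta)-G(\beta_0-\bar\beta)\}+\{WG(\beta_0-\bar\beta)\}'E_3d,$$
using $\|y_i-x_i'\bar\beta\|_{\psi_2}\le K(1+2K)$. Q.E.D.

### Proof of Theorem 1

Here $\bar\beta=0$ and $\|\beta_0\|_+\le2K$. By Lemma A.3, with probability at least $1-C/p$, both (10) and $\|\xi-N\beta_0\|_\infty\le C\lambda_0$ hold.

Let $d=\hat\beta_{enet}-\beta_0$, so that $\|d\|\le3$. Use (2) with $\beta=\beta_0$, together with (8) and (10):
$$\tfrac32d'\Gamma d\le C\lambda_0\|d\|_1+\lambda_1(\|\beta_0\|_1-\|\hat\beta_{enet}\|_1)+\lambda_1/n .$$
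For $C_1$ large, $C\lambda_0\le\lambda_1/2$. The right side is then at most $\frac32\lambda_1\|\beta_0\|_1+\lambda_1/n$. Q.E.D.

### Proof of Theorem 2

Keep $d$ as above, and put $X=(d'\Gamma d)^{1/2}$ and $\nu=\hat g_{\rm last}(\hat\beta_{enet})+Gd$. Then
$$\check\beta-\beta_0=(I-BG)d+B\nu .$$
By Lemma A.2(ii) and the definition of $v_j$, coordinate $j$ of the first term is at most $4v_jX$ in absolute value, and $\|B'e_j\|\le3v_j$.

Given the other folds, $\nu$ is a centered average of $z_i(\varepsilon_i-x_i'd)$, and $\|\varepsilon_i-x_i'd\|_{\psi_2}\le K(4+X/\sqrt\tau)$. By Lemma A.1 and a union bound, with probability at least $1-C/p$, for all $j$,
$$|(B\nu)_j|\le Cv_j\sqrt{\log p/n}\,(1+X/\sqrt\tau)\le Cv_j(\sqrt{\lambda_1}+X).$$
The last step uses $\log p/n\le\min(\lambda_1,\tau)$. Now apply Theorem 1. For the final claim, use $\|\beta_0\|_1\le\sqrt s$. Q.E.D.

### Proof of Theorem 3(i)

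Put $\sigma=\lambda_0/\tau$ and $\pi=\sigma\sqrt s$. Then $\pi^2\le s\log p/q\le p^{-a}\log p$, which is arbitrarily small for $p$ large.

We prove the following by induction. At the start of each round there is an event $\mathcal E$, determined by the earlier rounds and of probability at least $1-C/p$, on which
$$\bar\beta-\beta_0=U+\rho,\qquad U_{A^c}=0,\qquad \|U\|_++\|\rho\|_+\le2K.$$
Here $U$ and $\rho$ are determined by the earlier rounds, and for every nonrandom $f$,
$$P(\mathcal E,\ |f'U|>C\sigma\|f\|)\le Cp^{-2}. \tag{13}$$
In the first round take $U=0$ and $\rho=-\beta_0$. We will see that each round shrinks $\rho$ by a power of $p$. The constants in (13) and in Steps 1 and 2 do not depend on $C_1$.

*Step 1: bounds on small supports.* Work on $\mathcal E$ and the event of Lemma A.3(i). If $f$ is supported on $A\cup\{j\}$, then $\|f\|_+\le C\|f\|$ and $\|f\|_1\le\sqrt{s+1}\|f\|$. So the principal submatrices of $\Gamma$ and $N$ on $A\cup\{j\}$ have norms at most $C\tau$ and $C\lambda_0\sqrt s=C\pi\tau$, respectively. Also $\Gamma_{AA}\succeq\tau H_{AA}\succeq(\tau/K)I$. Hence $\Gamma_{AA}^{-1}$ and $\hat\Gamma_{AA}^{-1}$ have norm at most $C/\tau$.

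For $f$ supported on $A\cup\{j\}$, each of the following fails with probability at most $Cp^{-2}$:
$$|f'(\xi+NU)|\le C\lambda_0\|f\|\qquad\text{if $f$ is a function of $N$}, \tag{14}$$
$$|f'N\rho|\le C\lambda_0\|f\|\,\|\rho\|_+\qquad\text{if $f$ is nonrandom}. \tag{15}$$
For (14), condition on $N$. Apply Lemma A.3(ii) to $f'\xi$, and apply (13) to the vector $(Nf)_A$, whose norm is at most $C\pi\tau\|f\|$. For (15), condition on the earlier rounds and apply Lemma A.3(ii).

*Step 2: a reference point.* Define vectors supported on $A$ by
$$U_1=\hat\Gamma_{AA}^{-1}(\xi+NU)_A,\qquad U_2=\Gamma_{AA}^{-1}(N\rho)_A,\qquad U^{new}=U_1+U_2,$$
and let $\beta^\circ=\beta_0+U^{new}$. By (14) and (15), $U^{new}$ satisfies (13) on the events we are working on.

By (8), $\frac12\nabla Q(\beta^\circ)=\phi+NU_2$, where
$$\phi=(\hat\Gamma U_1-\xi-NU)+(\Gamma U_2-N\rho),\qquad \phi_A=0 .$$
For $j\notin A$,
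$$-\phi_j=(e_j-\hat\Gamma_{AA}^{-1}\hat\Gamma_{Aj})'(\xi+NU)+(e_j-\Gamma_{AA}^{-1}\Gamma_{Aj})'N\rho .$$
Both coefficient vectors are supported on $A\cup\{j\}$ and have norm at most $C$. Apply (14) and (15) to $O(p)$ vectors. Outside a further event of probability $C/p$,
$$\|\phi\|_\infty\le C\lambda_0,\qquad\|U^{new}\|_\infty\le C\sigma\le\kappa/2,\qquad\|U_2\|\le C\pi\|\rho\|_+\le1. \tag{16}$$
In particular, $\|U^{new}\|_+\le C\pi$ and $\|\beta^\circ\|\le2$.

*Step 3: reweighting.* Call $w_j$ wrong if $w_j\ne1\{j\notin A\}$, and let $\ell$ be the number of wrong weights. Let $\hat\beta$ be a stationary point for these weights, and put $d=\hat\beta-\beta^\circ$. Then $\|d\|\le4$ and
$$\sum_jw_j(|\hat\beta_j|-|\beta_j^\circ|)\ge\|d_{A^c}\|_1-\sqrt\ell\,\|d\| .$$
So (2) with $\beta=\beta^\circ$ gives
$$2d'\Gamma d+\lambda_1\|d_{A^c}\|_1\le\lambda_1\sqrt\ell\|d\|+2|d'Nd|+2\|\phi\|_\infty\|d_{A^c}\|_1+2|d'NU_2|+\lambda_1/n .$$
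By (9), (10) and $\|d\|_1\le\|d_{A^c}\|_1+\sqrt s\|d\|$,
$$2|d'Nd|\le\tfrac12d'\Gamma d+C\lambda_0\{\|d_{A^c}\|_1+\sqrt s\|d\|^2\},$$
$$2|d'NU_2|\le C\lambda_0\|U_2\|\{\|d_{A^c}\|_1+\sqrt s\|d\|_+\}.$$
Choose $C_1$ large enough to absorb all terms in $\|d_{A^c}\|_1$, in each of the $J$ rounds. Then
$$\frac{d'\Gamma d}{\lambda_1\sqrt s}\le\|d\|_+^2+\|d\|_+\big(\sqrt{\ell/s}+\|U_2\|\big)+\frac1n .$$

We have $\lambda_1\sqrt s=C_1\sqrt{C_0}\,b_*=C_1\pi\tau$. By Lemma A.2(iii) and the eigenvalue hypothesis, the left side is therefore at least an arbitrarily large constant times $\|d\|_+^2$. Consequently
$$\|d\|_+^2\le\frac1{32K^2}\Big(\frac\ell s+\|U_2\|^2+\frac1n\Big). \tag{17}$$

By (16) and Assumption 3(ii), an updated weight can be wrong only if $|d_j|\ge\kappa/2$. The new count $\ell'$ thus satisfies
$$\ell'/s\le16K^2\|d\|^2\le\tfrac12(\ell/s+\|U_2\|^2+1/n).$$
Initially $\ell\le s$. After $\lceil\log_2n\rceil$ updates, $\ell/s\le\|U_2\|^2+2/n$. By (17), the output of the round is $\beta_0+U^{new}+\rho^{new}$ with
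$$\|\rho^{new}\|_+^2\le\|U_2\|^2+1/n\le p^{-a/2}\|\rho\|_+^2+1/n$$
for $p$ large. This completes the induction.

*Step 4: selection.* After $J\ge2/a$ rounds, $\|\rho\|_+^2\le4K^2/p+2/n<\kappa^2/4$, because $s\le p^{1-a}$. Also $\|U\|_\infty\le\kappa/2$. Every coordinate of the output is therefore within less than $\kappa$ of $\beta_0$. Since $|\beta_{0j}|\ge2\kappa$ on $A$, we get $\hat A=A$. Q.E.D.

### Proof of Theorem 3(ii)

By part (i), it suffices to analyze refitting on the fixed set $A$. Restrict all matrices to those columns.

Apply Lemma A.1, conditioning on fold 1 where needed. With probability at least $1-C/p$, $\|\hat G_1\|\le C$ and
$$\|E_1'G\|+\|\hat G_1'E_2\|\le C\sqrt{(s+\log p)/n}\le Cn^{-a/2}.$$
The second bound uses that the ranges of $G$ and $\hat G_1$ have dimension at most $s$. On this event, $B_A=(\hat G_1'\hat G_2)^{-1}\hat G_1'$ satisfies $\|B_A\|\le C$, and $T=I-B_AG=B_AE_2$ satisfies $\|T\|\le Cn^{-a/2}$.

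Condition on folds 1 and 2. The successive errors obey $d_i=Td_{i-1}+B_A\nu_i$, with $\|d_0\|\le1$. Given the past, $\nu_i$ is centered and has covariance at most $C(1+\|d_{i-1}\|^2)I/n$. Since $B_A$ has at most $s\le n$ rows, induction gives $E\|d_i\|^2\le C$ for $i\le J$. Hence
$$E(\delta'd_J)^2\le\|T\|^{2J}+C/n\le C/n .$$
Chebyshev's inequality finishes the proof. Q.E.D.

### Proof of Theorem 4

Part (ii) follows from Theorem 3. The upper bound in (i) follows from Theorem 2, or from the estimator $T=0$. For the lower bounds we use the design of Section 4.

*Step 1: the design belongs to $\mathcal P(b,v)$.* Since $2mM\le k/16$, all singular values of all $Z_l$ lie in $[\sqrt k/2,3\sqrt k/2]$, outside an event of probability at most $4Le^{-k/32}$. Suppose they do.

For $d\in V$, the links determine every $r_l'd$ and $\tilde r_l'd$ by telescoping from $l=2L$, and the bulk controls every $\Pi_ld$. These are the components of $d$ in an orthogonal decomposition of $V$. So the singular values of $F_V$ lie in $[ct,Ct]$. The same holds for the matrix in (5) before scaling. Indeed, a singular value decomposition of $F_V$ splits it into scalars $t$ and blocks $\begin{pmatrix}x&t\\0&x\end{pmatrix}$ with $x\in[ct,Ct]$.

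The strong rows control the group means and $d_1+\varrho r_0'd$. It follows that $\mathrm{Eig}_{\min}(H)\ge c_1b_*$, with $c_1$ independent of $\varrho\le1$. Take
$$\varrho=\min\{1,\ v\sqrt{c_1b_*}/2\}.$$
Then $|d_1|\le|d_1+\varrho r_0'd|+\varrho\|d\|\le(1+v/2)\|Gd\|$, so $v_1\le v$.

By (3), $|A|=2+2Lm\le s$, $\|\beta_0\|\le1$, and every nonzero coefficient is at least $(6s)^{-1/2}$. Restricted to $A$, the strong rows form an identity matrix plus one off-diagonal entry $\pm\varrho/\sqrt2$. The weak rows have norm $O(\sqrt{b_*})=o(1)$. So the eigenvalues of $H_{AA}$ lie in $[1/12,12]$. The rest of Assumption 1 is immediate from (6).

*Step 2: reduction to one Gaussian matrix.* Let $Y=(F,F\beta_0)+\Xi$, where $\Xi$ has independent standard normal entries. We show that the sample can be simulated from $Y$ without knowing $S$.

With an independent copy $\Xi_1$ of $\Xi$, the matrices $(Y\pm\Xi_1)/\sqrt2$ are two observations of $(F,F\beta_0)/\sqrt2$ with independent standard noise. All other entries of $(G,G\beta_0)$ are known. So we can construct $Y^*$, equal to $3\sqrt n\,(G,G\beta_0)$ plus standard normal noise.

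Draw an independent $n\times q$ standard normal matrix $\mathbf Z$. With probability at least $1-e^{-n/2}$, $\|\mathbf Z\|\le3\sqrt n$. On this event, with fresh standard noise $\Xi_2$,
$$\frac{\mathbf ZY^*}{3\sqrt n}+\Big(I-\frac{\mathbf Z\mathbf Z'}{9n}\Big)^{1/2}\Xi_2$$
has the conditional law (6) given $\mathbf Z$.

Let $P_S$ be the law of $Y$, averaged over the random design. Steps 3–6 prove that
$$\mathrm{TV}(P_+,P_-)\le0.1. \tag{18}$$

Given (18), condition the design on the event of Step 1. The two mixture laws of the sample are then within total variation $0.2$ for $p$ large. So the two error probabilities of any test of $S$ sum to at least $0.8$. The set $A$ determines $S$, which gives the claim on selection. The two values of $\beta_{01}$ differ by $2\varrho\mu$, which gives $\mathcal R_n(b,v)\ge\varrho\mu$.

*Step 3: an inequality for posterior draws.* Let $\Theta$ be a latent variable and $\mathcal D$ some data. Let new data be conditionally independent of $\mathcal D$ given $\Theta$, with positive density $\Lambda_\Theta$ relative to a reference law $\mathbb Q$. Define the kernel $\mathcal K(\Theta,\Theta^*)=E_{\mathbb Q}\Lambda_\Theta\Lambda_{\Theta^*}$.

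Let $E_{old}$ be the expectation under which $\Theta,\Theta^*$ are independent posterior draws given $\mathcal D$, averaged over $\mathcal D$. Define $E_{new}$ in the same way, with the new data included. For $f\ge0$,
$$E_{new}f(\Theta,\Theta^*)\le\{E_{old}\,f^2\mathcal K\}^{1/2}. \tag{19}$$
To see this, write $\langle\cdot\rangle$ for the posterior average given $\mathcal D$. By the Cauchy–Schwarz inequality,
$$E_{new}f=E_{\mathcal D}E_{\mathbb Q}\frac{\langle f\Lambda_\Theta\Lambda_{\Theta^*}\rangle}{\langle\Lambda_\Theta\rangle}\le E_{\mathcal D}E_{\mathbb Q}\langle f^2\Lambda_\Theta\Lambda_{\Theta^*}\rangle^{1/2}.$$
Jensen's inequality gives (19).

Using second moments to limit the recovery of a single planted vector is familiar; see Banks et al. (2018). We iterate (19) along the chain, because the links at its ends need not be undetectable.

*Step 4: overlaps and kernels.* For two draws $r,r^*$ of one layer, define
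$$R=r'r^*,\qquad \tilde R=\tilde r'\tilde r^*,\qquad \Psi=R^2+\tilde R^2,\qquad X=\max(|R|,|\tilde R|)\le1.$$
Write $P_0,E_0$ for independent draws from the prior. Under $P_0$, both $R$ and $\tilde R=(|r|'|r^*|-1/M)/(1-1/M)$ are averages of $m$ i.i.d. centered variables that are bounded by one and have variance at most $2/M$.

The moment generating function of such a variable at $y$ is at most $\exp(y^2e^{|y|}/M)$. Put $\theta=M^{-1/4}$. For $|w|\le1/2$ and $p$ large, taking $y=w\log M$ gives
$$E_0e^{wDR}\le e^{w^2D\theta}, \tag{20}$$
and the same for $\tilde R$. With $\varphi(x)=\min(x,x^2/\theta)$, Chernoff's bound gives $P_0(|R|>x)\le2e^{-D\varphi(x)/4}$. Since $\varphi(x)\ge x^2$ on $[0,1]$,
$$P_0(X>x)\le4e^{-D\varphi(x)/4},\qquad E_0e^{DR^2/8}\le3,\qquad E_0e^{D\tilde R^2/8}\le3. \tag{21}$$

For a link between layers $l$ and $l+1$, take pure noise as the reference. Averaging over $u_l$ and its copy gives the kernel
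$$\cosh\{t^2(R_l+R_{l+1})/k\}^k\le\exp\{\gamma D(R_l^2+R_{l+1}^2)\},$$
for either value of $S_l$. The two links with index $l$ together have kernel at most $\exp\{\gamma D(\Psi_l+\Psi_{l+1})\}$.

In a bulk block, the observed rows are $N(0,I+\alpha\Pi_l)$ with $\alpha=t^2/k\le1/2$. Take as reference $N(0,I+\alpha\bar\Pi_l)$, where $\bar\Pi_l=\Pi_l+r_lr_l'+\tilde r_l\tilde r_l'$ is nonrandom. The vectors $r_l$ and $\tilde r_l$ lie in fixed orthogonal subspaces, being antisymmetric and symmetric under swapping pairs. With $\bar\alpha=\alpha/(1+\alpha)$, a Gaussian integral gives the kernel
$$(1-\bar\alpha^2R_l^2)^{-k/2}(1-\bar\alpha^2\tilde R_l^2)^{-k/2}\le e^{\gamma D\Psi_l}.$$

*Step 5: decay along the chain.* For $1\le l\le L$, let $\mathcal D_l$ consist of the observed links with index below $l$ and the observed bulk blocks with index at most $l$. Let $P_l,E_l$ refer to two posterior draws of $r_l$ given $\mathcal D_l$. Put
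$$h_l=\log E_le^{\gamma D\Psi},\qquad h_0=D\theta.$$
We claim that every event $\mathcal A$ determined by $(R,\tilde R)$ satisfies
$$P_l(\mathcal A)\le2e^{h_{l-1}/2}P_0(\mathcal A)^{1/4}. \tag{22}$$

For $l\ge2$, use (19) with $\Theta=(r_{l-1},r_l)$ and $\mathcal D=\mathcal D_{l-1}$, which is independent of $r_l$. The new data have kernel at most $\exp\{\gamma D(\Psi_{l-1}+2\Psi_l)\}$. Thus
$$P_l(\mathcal A)\le e^{h_{l-1}/2}\{E_01_{\mathcal A}e^{2\gamma D\Psi}\}^{1/2},$$
and (22) follows from Cauchy–Schwarz and (21).

For $l=1$ we give an argument that also covers the other end of the chain. An end link has one column in a known direction: $r_0$ on the left, and the outcome on the right. This column equals $twu$ plus noise, where $0<w\le1$ and $u$ is the link's sign vector. Take these columns as $\mathcal D$, and include the sign vectors in $\Theta$.

For two posterior draws, the variables $ku_iu_i^*$ are i.i.d. signs. Their mean is $E\tanh(x^2+xg)\in[0,x^2]$, where $x^2=t^2w^2/k$ and $g$ is standard normal. By Hoeffding's lemma, the kernel $\exp(t^2Ru'u^*)$ of the rest of the link averages to at most $\exp(\gamma D|R|+\gamma DR^2/2)$.

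Including the second link, if present, and the bulk, (19) gives
$$P_1(\mathcal A)\le P_0(\mathcal A)^{1/4}\big[E_0\exp\{2\gamma D(|R|+|\tilde R|)+4\gamma D\Psi\}\big]^{1/4}.$$
By Hölder's inequality with four factors, (20) and (21), the bracket is at most $3e^{D\theta}$. This proves (22).

Now let $x_0$ solve $D\varphi(x_0)=16h_{l-1}$. Then $Dx_0^2\le16\theta h_{l-1}+256h_{l-1}^2/D$. For $x_0\le x\le1$, (21) and (22) give $P_l(X>x)\le3e^{-Dx^2/32}$. Integrating the tail,
$$e^{h_l}\le E_le^{2\gamma DX^2}\le e^{2\gamma Dx_0^2}+12\gamma\int_0^\infty Dx\,e^{-Dx^2/64}dx=e^{2\gamma Dx_0^2}+384\gamma .$$
Therefore
$$h_l\le512\gamma\,(1+\theta h_{l-1}+h_{l-1}^2/D).$$
As $D\ge1$ and $2048\gamma\le1$, induction gives $h_l\le2048\gamma(1+D\theta^{l+1})$.

For $p$ large, $\theta\le p^{-a/5}$ and $D\le s\log p\le p$. So $D\theta^{L+1}\le1$ when $L=\lceil5/a\rceil$. The same holds in the other case, where $s$ is bounded. Hence $h_L\le4096\gamma$. Running the argument from layer $2L$ down to layer $L+1$ gives the same bound for the right half.

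*Step 6: the middle links.* Let $P_*$ be the law obtained by replacing the two links with index $L$ by pure noise. It does not depend on $S$. The left and right halves are independent, so the link kernel of Step 4 gives
$$1+\chi^2(P_S,P_*)\le E_{\rm left}e^{\gamma D\Psi_L}\cdot E_{\rm right}e^{\gamma D\Psi_{L+1}}\le e^{8192\gamma}<1.01 .$$
Thus $\mathrm{TV}(P_S,P_*)\le0.05$ for both signs. This proves (18). Q.E.D.
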